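# Abort-Proof Verifiable Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof of verifiable differential privacy certifies that the noise in a published count was drawn correctly. It does not certify that the curator would have published had the noise come out differently. By halting on unfavourable draws, a curator can skew the counts it releases while all its proofs verify. We call a protocol *$\eta$-abort-proof* if, however the provers choose to halt, its output is within $\eta$ of a mixture of the intended noisy count and a failure symbol. We determine what this costs when the verifier is public. Under $\rho$-concentrated differential privacy, the optimal error for one curator is $\Theta(\sqrt{\log(1/\eta)/\rho})$, even against computationally bounded adversaries. For $K\ge2$ provers with statistical privacy and data-independent noise, it is $\eta^{-1/4}\sqrt{K/\rho}$, up to one factor of $\log(1/\eta)$. Both lower bounds hold for any number of rounds. Oblivious transfer restores the single-curator rate, so abort-proof counting separates statistical from computational privacy by a factor polynomial in $1/\eta$.

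## 1 Introduction

Organisations that publish statistics often have a stake in what those statistics say. Differential privacy (DP) asks them to perturb each figure with secret noise, and so gives them a place to hide a distortion. Biswas and Cormode [BC22] introduced a notion of verifiable DP to prevent this. Their curator commits to private coins, combines them with public ones, and proves to a public verifier that the released count contains exactly the resulting noise.

The curator keeps one freedom. In the ideal functionality of [BC22], each prover learns the output and then decides whether the verifier receives it. An early exit is not counted as cheating, since it is visible and the run can be discarded. But suppose an agency reports many counts and suffers an outage whenever the noise is below its median. Every published figure carries a valid proof, and every one is too high. Repeating the failed runs gives the agency further draws.

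With a designated verifier, one can hide the result from the prover using a secret that the verifier holds [AJL04]. A public verifier has no secrets, so the provers can always work out what their next message will make it conclude. We therefore ask: *can a public verifier stop the provers from selecting their noise by aborting, and how much accuracy must be given up?* Writing $\eta$ for the remaining bias, we make the following contributions.

1. We define abort-proof verifiable DP. The provers may still withhold the output, but they can barely influence its distribution when it appears.

2. We give a single-curator protocol with error $O(\sqrt{\log(1/\eta)/\rho})$. The standard technique from fair computation gives $O(\eta^{-1/2}/\sqrt\rho)$. We prove a matching lower bound, which holds even when privacy and abort-proofness are both computational (Theorems 4.1 and 5.2).

3. For $K\ge2$ provers we achieve error $O(\eta^{-1/4}\log(1/\eta)\sqrt{K/\rho})$, using only repeated releases of ordinary noisy counts. We prove that statistical privacy forces error $\Omega(\eta^{-1/4}\sqrt{K/\rho})$, whatever the noise distribution (Theorems 4.2 and 5.4).

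4. We deduce a separation between statistical and computational DP for a single count held by two provers (Corollary 5.5).

## 2 Preliminaries

### 2.1 Notation

For a signed measure $\mu$ on $\mathbb Z$, we write $\mu(\psi)=\sum_y\mu(y)\psi(y)$ and $\|\mu\|=\sum_y|\mu(y)|$. The *overlap* of two distributions is $\mathrm{ov}(P,P')=\sum\min(P,P')=1-\mathrm{TV}(P,P')$. A variable $X$ is $v$-subgaussian if $\mathbb Ee^{sX}\le e^{s^2v/2}$ for all real $s$. We write $\Delta X_t=X_t-X_{t-1}$. Throughout, $\rho\le1/8$ and $\eta$ is below a sufficiently small absolute constant.

### 2.2 Privacy and Probability Background

**Concentrated DP.** A mechanism is $\rho$-zCDP if its output laws on neighbouring inputs have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. We use four known facts.

- If the log-likelihood ratio of two laws lies in $[-\epsilon,\epsilon]$, then $D_\alpha\le\alpha\epsilon^2/2$ [BS16].
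- For a $\rho$-zCDP mechanism, inputs at distance $d$ give $D_\alpha\le\alpha d^2\rho$ for all $\alpha\ge1$ [BS16].
- The discrete Gaussian $\mathcal N_{\mathbb Z}(0,v)$ is $v$-subgaussian, and adding it to a count is $1/(2v)$-zCDP [CKS20].
- Suppose the $t$-th message, conditioned on the earlier ones, has divergence at most $\alpha\rho_t$, where $\rho_t$ may depend on those messages. If $\sum_t\rho_t\le\rho$ always, then the whole sequence has divergence at most $\alpha\rho$ [FZ21].

**Logistic mechanism.** Fix $R\ge1$. For real $u$, let $M_u$ be the law of $u+R\zeta$ rounded to the nearest integer, where $\zeta$ is standard logistic. For integer $x$ this is the law of $x+Z$, where $Z\sim M_0$ and $\mathbb E|Z|\le2R$. Appendix A proves the following.

**Lemma 2.1.** *For each $z$ there are signed measures $H_0=M_z,H_1,H_2,\dots$ with $|H_j(y)|\le4M_z(y)$, and with $H_j(\mathbb Z)=0$ for $j\ge1$, such that*
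$$\mathrm{Rem}_J(\xi):=\Big\|M_{z+R\xi}-\sum_{j=0}^J\xi^jH_j\Big\|\le8|\xi|^{J+1}\qquad(|\xi|\le1/2).$$
*Moreover, $\mathrm{Rem}_3(\xi)=O(\xi^4)$ for all real $\xi$.*

**Stopping with foresight.** A prover sees a message before deciding to send it, so we need a variant of optional stopping.

**Lemma 2.2.** *Let $(\mathcal G_t)_{t\le T}$ be a filtration, and let $\tau\in\{0,\dots,T\}$ satisfy $\{\tau\ge t\}\in\mathcal G_t$ for all $t$. If $\mathbb E[d_t\mid\mathcal G_{t-\ell}]=0$ for $1\le t\le T$, then $|\mathbb E\sum_{t=1}^\tau d_t|\le\ell\,\mathbb E\max_t|d_t|$.*

*Proof.* Each term $d_t\mathbf 1\{\tau\ge t-\ell\}$ has mean zero. Their sum differs from $\sum_{t\le\tau}d_t$ in at most $\ell$ terms. ∎

We call $\ell$ the *delay*.

## 3 Security Model for Abort-Proof DP

Prover $\mathsf{Pv}_k$ holds a count $x_k\in\{0,\dots,n\}$, and $x=\sum_{k=1}^Kx_k$. The single curator is the case $K=1$. For the lower bounds we assume $n\ge\sqrt{\ln(1/\eta)/\rho}$. As in [BC22], the intended output is $x+Z$, with noise independent of the data. The designer may choose any integer-valued $Z$. We write $M_x$ for the law of $x+Z$ and $\mathrm{Err}=\mathbb E|Z|$.

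A protocol follows a fixed schedule of $r$ steps, where $r$ is arbitrary but finite. In each step, either one fair public coin is tossed or one prover sends a message, publicly or to other provers. A message is a function of its sender's input, private tape and view. The tapes are independent and there is no other setup. Commitments count as prover messages. Let $h_t$ record all coins and messages up to step $t$.

The verifier computes an output in $\mathbb Z\cup\{\bot\}$ from the public messages and public coins, and may use further public coins at the end. The coins come from an ideal source, like the Morra oracle of [BC22], and remain available if the provers fall silent. Given $h_t$, let $f_t$ be the law of the output, restricted to $\mathbb Z$, if no message is sent after step $t$. Let $m_t=f_t(\mathbb Z)$. At a coin step, $f_{t-1}$ is the average of the two possible values of $f_t$.

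Let $\mathcal F_t$ be generated by $h_t$ and all the tapes. A *stopping attack* is a possibly randomised stopping time $\tau\le r$ of this filtration, after which the provers are silent.

**Definition 1.** A *$(\rho,\eta)$-protocol* satisfies the following.

1. **Completeness.** $m_r=1$ on every honest transcript.
2. **Privacy.** For each $k$ and all values of the other inputs, the joint view of everyone except $\mathsf{Pv}_k$, as a function of $x_k$, is within total variation distance $\eta$ of a $\rho$-zCDP mechanism.
3. **Abort-proofness.** For all inputs and all stopping attacks,
$$\big\|\mathbb E[f_\tau-m_\tau M_x]\big\|\le\eta.\tag{1}$$

We call the left side of (1) the *bias*. If an attack lets an output through with probability $p$, the conditional law of that output is within total variation distance $\eta/(2p)$ of $M_x$. The median attack of Section 1 has bias about $1/2$.

The view in condition 2 contains $h_r$. The slack $\eta$ there strengthens our lower bounds. Our protocols are exactly $\rho$-zCDP with exact samplers, and finite precision adds arbitrarily little slack and bias. The *computational* versions of conditions 2 and 3 restrict distinguishers and attacks to circuits of size polynomial in $1/\eta$ and the size of the protocol.

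**Other deviations.** Our theorems concern stopping attacks. Other deviations are handled by the usual compilation [GMW87, BC22]: inputs and tapes are placed in perfectly hiding commitments, every message carries a public-coin zero-knowledge argument of correctness, and an invalid argument counts as silence. Our bounds on the bias hold for every fixed choice of tapes, as this compilation requires.

## 4 Abort-Proof Counting Mechanisms

In this section $t$ counts rounds. In each round, every prover obtains its randomness by XORing fresh public coins with fresh bits of its tape, following [BC22]. The result is uniform for every fixed tape. For a uniform tape it is also independent of the public coins.

Let $\mathcal G_t$ contain the tapes and the coins up to round $t$. The number $\tau$ of completed rounds then satisfies $\{\tau\ge t\}\in\mathcal G_t$. If the provers stop before completing round 1, including during any preliminary releases, we set $\tau=0$ and the verifier outputs $\bot$.

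### 4.1 An Intuitive But Wasteful Protocol

Let the provers release $T$ independent noisy counts. Afterwards the verifier draws a uniform index and outputs the count with that index, or $\bot$ if it is missing. This is the hidden decisive round of fair computation [MNS09, GK10]. Lemma 2.2, applied to each test function, bounds the bias by $2/T$. Dividing the privacy budget among the releases gives error $O(\eta^{-1/2}\sqrt{K/\rho})$.

To do better, we let the verifier add the final noise itself. The provers first release a pilot estimate $z$ of $x$. Put $\xi=(x-z)/R$. By Lemma 2.1, sampling from the logistic mechanism $M_x$ requires only unbiased estimates of the powers of $\xi$. After round $t$ the verifier holds numbers $m_t$ and $g_{j,t}$, and forms
$$F_t=m_tH_0+\sum_{j=1}^Jg_{j,t}H_j.$$
This measure has mass $m_t$. It is nonnegative provided that
$$4\sum_j|g_{j,t}|\le m_t.\tag{2}$$
In that case, *sampling from $F_t$* means outputting $y$ with probability $F_t(y)$, and $\bot$ with probability $1-m_t$. Lemma 2.1 gives
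$$\big\|\mathbb E[F_\tau-m_\tau M_x\mid z]\big\|\le4\sum_{j=1}^J\big|\mathbb E[g_{j,\tau}-m_\tau\xi^j\mid z]\big|+\mathrm{Rem}_J(\xi).\tag{3}$$
The difficulty is that privacy calls for very noisy estimates, while (2) must hold whenever the provers stop.

### 4.2 Main Protocol Description

The single-curator protocol $\Pi_{\rm one}$ adjusts its noise to the room left in (2). For a large constant $C$, set
$$T=\lceil C/\eta^2\rceil,\quad J=\lceil\log_2T\rceil,\quad\Gamma=5120\ln T,\quad R=\sqrt{760\,\Gamma/\rho}.$$

**Line 1.** The curator releases $z=x+\mathcal N_{\mathbb Z}(0,1/\rho)$. It clips $\xi$ to $[-1/16,1/16]$, obtaining $\bar\xi$, and privately sets $\theta_j=(8\bar\xi)^j$ for $1\le j\le J$. Public counters start at $S_{j,0}=0$.

**Line 2.** In round $t=1,\dots,T$, everyone computes for each $j$ the step size
$$L_{j,t}=1+\Big\lfloor\tfrac18\sqrt{t-1-|S_{j,t-1}|}\Big\rfloor.$$

**Line 3.** In the same round, the curator releases independent signs $\sigma_{j,t}\in\{\pm1\}$. The mean of $\sigma_{j,t}$ is $\theta_j/L_{j,t}$ if $\sum_{i\le t}L_{j,i}^{-2}\le\Gamma$, and zero otherwise. The counters become $S_{j,t}=S_{j,t-1}+L_{j,t}\sigma_{j,t}$.

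**Line 4.** The verifier samples from $F_\tau$, where $m_t=t/T$ and $g_{j,t}=8^{-j}S_{j,t}/T$.

Typically $L_{j,t}$ has order $\sqrt t$, so the privacy cost is a harmonic sum. This is the source of the logarithm.

**Theorem 4.1.** *$\Pi_{\rm one}$ is a $(\rho,\eta)$-protocol with $\mathrm{Err}=O(\sqrt{\log(1/\eta)/\rho})$.*

*Proof.* The error is at most $2R$.

1. **Completeness.** If $|S_{j,t-1}|\le t-1$, then $L_{j,t}\le t-|S_{j,t-1}|$. By induction $|S_{j,t}|\le t$. Since $4\sum_j8^{-j}<1$, condition (2) always holds. Also $m_T=1$.

2. **Privacy.** Line 1 costs $\rho/2$. Fix $z$ and two neighbouring inputs. Then $|\theta_j-\theta'_j|\le8j2^{1-j}/R$, so $\sum_j(\theta_j-\theta_j')^2\le190/R^2$. As $|\theta_j|\le1/2$, a sign with step size $L$ has log-likelihood ratio at most $2|\theta_j-\theta_j'|/L$ in absolute value. It therefore costs $2(\theta_j-\theta_j')^2/L^2$. The test in Line 3 is public, and signs sent after it fails cost nothing. On every path the total is at most $380\,\Gamma/R^2=\rho/2$.

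3. **Abort-proofness.** We have $|\xi|\le1/16$ except with probability $2e^{-\rho R^2/512}\le1/T$. Fix such a $z$, and consider first the process in which the test in Line 3 is ignored.

   Fix $j$ and drop it from the notation. Let $D_t=t-S_t+256$. Given the past, $\Delta D_t$ has mean $1-\theta\ge1/2$, and
$$(\Delta D_t)^2\le\Big(2+\tfrac18\sqrt{D_{t-1}-256}\Big)^2\le D_{t-1}/32.$$
   Since $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$,
$$\mathbb E\Big[\frac{D_{t-1}}{D_t}\,\Big|\,\mathcal G_{t-1}\Big]\le1-\frac1{2D_{t-1}}+\frac1{16D_{t-1}}\le e^{-1/(4D_{t-1})}.$$
   Thus $D_t^{-1}\exp(\frac14\sum_{i<t}D_i^{-1})$ is a supermartingale starting at $1/256$. As $D_T\le256T$, Markov's inequality gives $\sum_{i<T}D_i^{-1}\le8\ln T$ except with probability $1/T$. The same holds for $D'_t=t+S_t+256$.

   Now $320L_t^2\ge\min(D_{t-1},D'_{t-1})$. Hence $\sum_tL_t^{-2}\le\Gamma$ except with probability $2/T$. The process without the test can therefore be coupled to agree with the real one except with probability $2J/T$.

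   Without the test, $g_{j,t}-m_t\xi^j$ is a martingale with increments $8^{-j}(L_{j,t}\sigma_{j,t}-\theta_j)/T$. Each has size at most $2\cdot8^{-j}/\sqrt T$. Lemma 2.2 with delay 1 bounds the sum in (3) by $O(1/\sqrt T)$, and $\mathrm{Rem}_J(\xi)\le1/T$. The bias is $O(1/\sqrt T+J/T)\le\eta$. ∎

### 4.3 Extending To Several Provers

When $K\ge2$, no prover knows $\xi$, so none can compute its powers. Protocol $\Pi_{\rm many}$ estimates them by multiplying independent noisy counts, averaged over three different time scales. For a large constant $C'$ and then a large constant $C$, set
$$N=\lceil C\eta^{-1/4}\rceil,\quad T=\lceil4N^8\ln N\rceil,\quad T'=T+N^4+N^6,\quad\nu=\frac1{C'\ln N},\quad R^2=\frac{KT'}{\rho\nu N^6}.$$

**Line 1.** Each prover releases $x_k+\mathcal N_{\mathbb Z}(0,1/\rho)$. The sum is $z$.

**Line 2.** In each round $t$ with $-N^4-N^6<t\le T$, each prover releases $x_k+\mathcal N_{\mathbb Z}(0,T'/\rho)$. The sum is $Y_t$, and $X_t=(Y_t-z)/R$.

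**Line 3.** For $t\ge1$, let $A_t$ be the average of the $N^4$ values of $X$ preceding $X_t$. Let $A'_t$ be the average of the $N^6$ values preceding those. Set $B_{1,t}=1$, $B_{2,t}=A_t$ and $B_{3,t}=A_tA_t'$.

**Line 4.** Take $J=3$ and
$$m_t=(1-N^{-8})^{T-t},\qquad w_t=\Delta m_t=m_tN^{-8},\qquad g_{j,t}=\sum_{i=1}^tw_iX_iB_{j,i}.$$
For $\tau\ge1$, the verifier samples from $F_\tau$ if (2) holds, and from $m_\tau M_z$ otherwise.

The verifier uses only sums of the provers' messages, so the protocol also applies to additively secret-shared data with a large enough modulus.

**Theorem 4.2.** *$\Pi_{\rm many}$ is a $(\rho,\eta)$-protocol with $\mathrm{Err}=O(\eta^{-1/4}\log(1/\eta)\sqrt{K/\rho})$.*

*Proof.* The error is at most $2R=O(N\log N\sqrt{K/\rho})$.

1. **Completeness.** This holds because $m_T=1$.

2. **Privacy.** Each prover spends $\rho/2+T'\cdot\rho/(2T')=\rho$.

3. **Abort-proofness.** The variables $X_t-\xi$ are independent of each other and of $z$, and are $\nu N^6$-subgaussian. Hence each of the following is $\nu$-subgaussian:
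$$N\xi,\quad\frac{X_t-\xi}{N^3},\quad\frac{A_t-\xi}{N},\quad A_t'-\xi,\quad\sum_{i=1}^t\frac{w_i}{m_t}B_{j,i}\mathbf 1\{|B_{j,i}|\le N\}(X_i-\xi).$$
   For the last one, the coefficients are predictable and $\sum_i(w_i/m_t)^2\le N^{-8}$. Let $\Xi$ be the largest absolute value among these $6T+1$ variables. For large $C'$, a union bound gives $\Pr[\Xi>1/100]\le N^{-16}$ and $\mathbb E\,\Xi^6=O(1)$.

   We always have $|X_t|\le2N^3\Xi$, $|A_t|\le2N\Xi$ and $|A'_t|\le2\Xi$. If $\Xi\le1/100$, then all $|B_{j,i}|\le N$, so $|g_{j,t}|/m_t\le\Xi+N|\xi|\le1/50$ and (2) holds for all $t$. In every case $|g_{j,t}|=O(N^4(1+\Xi)^3)$. By Cauchy–Schwarz, the fallback in Line 4 changes the bias by $O(N^{-4})$. So does outputting $\bot$ at $\tau=0$, since $m_0\le N^{-4}$. It remains to bound the expectation of the right side of (3).

   The remainder contributes $O(\mathbb E\xi^4)=O(N^{-4})$. Next,
$$g_{j,\tau}-m_\tau\xi^j=-m_0\xi^j+\sum_{t=1}^{\tau}w_t(X_tB_{j,t}-\xi^j),$$
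   where the first term contributes $O(N^{-4})$. For $j=3$ write
$$X_tA_tA'_t-\xi^3=(X_t-\xi)A_tA'_t+\xi(A_t-\xi)A'_t+\xi^2(A'_t-\xi).$$
   Given $z$, these three terms satisfy Lemma 2.2 with delays $1$, $N^4+1$ and $N^4+N^6+1$. Their sizes are $O((1+\Xi)^3)$ times $N^4$, $1$ and $N^{-2}$, respectively. Since $w_t\le N^{-8}$, each contributes $O(N^{-4})$. For $j=2$ use the first two terms with $A'_t$ replaced by 1, and for $j=1$ use $X_t-\xi$. The bias is $O(N^{-4})\le\eta$. ∎

In both protocols the honest output law given the transcript is at most $2M_z$ pointwise. So the actual output, as well as the intended one, has expected error $O(R)$.

## 5 Lower Bounds and Separation Under Aborts

Both lower bounds start from the fact that stopping and continuing must be almost equally attractive. Fix the inputs and a test function $\psi:\mathbb Z\to[-1,1]$, and define
$$G_t=f_t(\psi)-m_tM_x(\psi),\qquad U_t=\mathbb E[G_r\mid\mathcal F_t],\qquad W_t=U_t-G_t.$$

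**Lemma 5.1.** *In a $(\rho,\eta)$-protocol, $|G_0|\le\eta$, and $\mathbb E|W_\tau|\le2\eta$ for every stopping time $\tau$. If abort-proofness is only computational and $\psi$ is efficient, the same holds with $O(\eta\log(1/\eta))$ in place of $\eta$.*

*Proof.* Stopping at once gives the first claim. The attack that stops at $\tau$ if $W_\tau>0$, and otherwise finishes, has expected $G$-value $\mathbb EG_r-\mathbb EW_\tau^+$. The attack that stops if $W_\tau<0$ has $\mathbb EG_r+\mathbb EW_\tau^-$. Both values lie in $[-\eta,\eta]$, and we subtract. The computational case is in Appendix B.1. ∎

### 5.1 A Single Curator

The probability $m_t$ of an output must grow from about $\eta$ to 1. We show that each time it quadruples, the transcript reveals about as much as a fresh sample from $M_x$.

**Theorem 5.2.** *For every $K\ge1$, every $(\rho,\eta)$-protocol has $\mathrm{Err}=\Omega(\sqrt{\log(1/\eta)/\rho})$, even if privacy and abort-proofness are computational.*

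*Proof.* Enlarging $\eta$ to $O(\eta\log(1/\eta))$ does not affect the claim, so we may assume the first conclusion of Lemma 5.1.

Let $d=\lfloor c\sqrt{\ln(1/\eta)/\rho}\rfloor$ for a small constant $c$, and suppose $\mathrm{Err}\le d/8$. Call $(0,\dots,0)$ input 0 and $(d,0,\dots,0)$ input 1. Let $\psi=\mathbf 1\{y\ge d/2\}$, $p_0=M_0(\psi)$ and $p_1=M_d(\psi)$. Markov's inequality gives $p_1-p_0\ge1/2$. We build an efficient test that tells the two inputs apart.

**The test.** Let $s=\sqrt\eta$ and $\mu_j=4^j\eta^{1/4}$. Let $J=\Theta(\log(1/\eta))$ be the largest index with $\mu_J\le1/2$. By running the verifier repeatedly on each prefix of the public transcript, compute empirical estimates $\hat a_t\le\hat m_t$ of $f_t(\psi)$ and $m_t$. Use enough samples that all are accurate to within $s$, except with probability $s$.

Put $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first $t$ with $\hat m_t\ge\mu_j$, or $r$ if there is none. For $i\in\{0,1\}$ define
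$$\hat G^i_t=\hat a_t-p_i\hat m_t,\qquad\Sigma_i=\sum_{j=1}^J\frac{\hat G^i_{\tau_j}-\hat G^i_{\tau_{j-1}}}{\mu_j}.$$
Call the estimates *$i$-plausible* if:

- (a) $|\hat G_0^i|\le3s$, and $|\Delta\hat G^i_t|\le6s$ at every message step;
- (b) $\hat m_t\le2\hat m_{t-1}+3s$ at every coin step, and $\hat m_r\ge1/2$;
- (c) $|\Sigma_i|<J/16$.

**The estimates cannot be plausible for both inputs.** Suppose they are. Since $\hat G^0-\hat G^1=(p_1-p_0)\hat m$, condition (a) gives $\hat m_0\le12s\le3\mu_0$, and $|\Delta\hat m_t|\le24s$ at message steps. Together with (b), this gives $\mu_j\le\hat m_{\tau_j}\le3\mu_j$ for $j\ge1$. So $\hat m_{\tau_j}-\hat m_{\tau_{j-1}}\ge\mu_j/4$ and $\Sigma_0-\Sigma_1\ge J/8$, contradicting (c).

**On input $i$ they are almost always $i$-plausible.** Let $\mathcal E$ be the event that all estimates are accurate and $\max_t|W_t|\le s$. Lemma 5.1, applied to the first time $|W_t|>s$, gives $\Pr[\mathcal E]\ge1-3s$. On $\mathcal E$ we have $|\hat G_0^i|\le3s$ and $|\hat G^i_t-U_t|\le3s$. A message at step $t$ is determined by $\mathcal F_{t-1}$, so $U$ does not move at message steps. This proves (a). At coin steps $m_t\le2m_{t-1}$, and with completeness this proves (b).

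On $\mathcal E$ we also have $|U_{\tau_j}|\le3\mu_j$. Indeed $|U_0|\le2s$, and if $\tau_j>0$ then $\hat m_{\tau_j-1}<\mu_j$. Using $|\hat G^i|\le\hat m$, we get $|U_{\tau_j}|\le\mu_j+3s$ after a message step and $|U_{\tau_j}|\le2\mu_j+6s$ after a coin step.

Adjoin the estimator's coins for prefix $t$ to $\mathcal F_t$. Then $X_j=(U_{\tau_j}-U_{\tau_{j-1}})/\mu_j$ are martingale differences, with $|X_j|\le4$ on $\mathcal E$ and $|X_j|\le4/\mu_j$ always. Obtain $X_j'$ by clipping $X_j$ to $[-4,4]$ and subtracting the conditional mean. Then
$$\sum_j\mathbb E|X_j-X_j'|\le\sum_j24s/\mu_j\le8\eta^{1/4}.$$
By Azuma's inequality, $|\sum_jX'_j|<J/32$ except with probability $2e^{-\Omega(J)}$. On $\mathcal E$, we have $|\Sigma_i-\sum_jX_j|\le\sum_j6s/\mu_j\le1$. With Markov's inequality, these give $|\Sigma_i|<J/32+2<J/16$ except with probability $\eta^{\Omega(1)}$.

**Conclusion.** The test for 0-plausibility accepts with probability $1-\eta^{\Omega(1)}$ on input 0 and $\eta^{\Omega(1)}$ on input 1. The same is then true of its acceptance probabilities $q_0,q_1$ under the zCDP mechanism of Definition 1. Cauchy–Schwarz gives $q_0^2\le e^{D_2}q_1\le e^{2d^2\rho}q_1$. For small $c$ this is a contradiction. ∎

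The proof uses only $p_1-p_0\ge1/2$, so it also covers data-dependent noise. It shows too that the transcript must reveal much more than one output does. This is why Definition 1 asks for privacy of the view, and not for simulation from the output alone.

### 5.2 Several Provers

Since the tapes are independent, the probability of a transcript is a product of one factor per prover, each depending only on that prover's input. We show that this *rectangle property* limits how sharply $M_x$ can curve as a function of $x$.

**Lemma 5.3.** *Fix $\beta>0$, and let $\eta$ be sufficiently small in terms of $\beta$. Split the provers of a $(\rho,\eta)$-protocol into two groups. For $a,b\in\{\pm1\}$, draw the groups' inputs independently from laws $\mathcal X_a$ and $\mathcal Y_b$, and let $P_{ab}$ be the law of the transcript. Suppose the total count is always $x+w(a+b)/2$, where $w>0$, and that $\mathrm{ov}(P_{++},P_{--})\ge\beta$. Then $\mathrm{Err}=\Omega_\beta(w\eta^{-1/4})$.*

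*Proof.* Constants may depend on $\beta$.

**The test function.** Let $\omega=\min(1/w,1/(2\,\mathrm{Err}))$ and $\chi=\mathbb Ee^{i\omega Z}$, so that $|\chi|\ge1/2$. Take $\psi(y)=\cos(\omega(y-x)-\arg\chi)$. Then $M_{x+u}(\psi)=|\chi|\cos\omega u$. The intended value of $\psi$ in case $(a,b)$ is therefore $\varphi_{ab}=\varphi+abD$ for a constant $\varphi$, where
$$|D|=\tfrac12|\chi|(1-\cos\omega w)\ge(\omega w)^2/10.$$
We show that $|D|=O(\sqrt\eta)$. This forces $\omega w=O(\eta^{1/4})<1$, hence $\omega=1/(2\,\mathrm{Err})$, and the lemma follows.

**A reference measure.** By the rectangle property, when the first group speaks, the conditional law $p_a$ of its message depends only on $a$ and the history. Let $Q$ draw this message from $q=(p_++p_-)/2$, and write $p_a=(1+ae_t)q$ with $|e_t|\le1$. Treat the second group likewise, and put $e_t=0$ at coin steps. Let $\iota_t$ be $a$ or $b$ according to the speaker. The likelihood ratios $\lambda_{ab}=P_{ab}/Q$ of prefixes satisfy
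$$\lambda_{ab}=\prod_t(1+\iota_te_t),\qquad\Lambda:=\lambda_{ab}\lambda_{-a,-b}=\prod_t(1-e_t^2)\le1.$$

Put $\gamma=(\beta/8)^2$. Let $\tau_1$ be the first time some $\lambda_{ab}<\gamma$, or $r$ if there is none. We use $Q$ only up to $\tau_1$, so all the conditional laws above exist.

At $\tau_1$ we have $\mathbb E_Q\sqrt\Lambda=\sum\sqrt{P_{++}P_{--}}\ge\beta$. On the event $\tau_1<r$ we have $\sqrt\Lambda\le\sqrt\gamma\sum_{a,b}\sqrt{\lambda_{ab}}$, so this event contributes at most $4\sqrt\gamma=\beta/2$. Also $\Lambda\ge\gamma^2$ before $\tau_1$. Hence
$$Q(\tau_1=r)\ge\beta/2,\qquad\sum_{t\le\tau_1}e_t^2\le1+2\ln(1/\gamma)=O(1).\tag{4}$$

**Four forecasts.** Let $I_{ab}(t)=f_t(\psi)+(1-m_t)\varphi_{ab}\in[-1,1]$. Under $P_{ab}$ this equals $\varphi_{ab}+G_t$. Define $V_{ab}(\tau_1)=I_{ab}(\tau_1)$, and $V_{ab}(t)=\mathbb E_{ab}[I_{ab}(\tau_1)\mid h_t]$ for $t<\tau_1$.

For any transcript stopping time $\tau\le\tau_1$,
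$$V_{ab}(\tau)-I_{ab}(\tau)=\mathbb E_{ab}[W_\tau-W_{\tau_1}\mid h_\tau].$$
By Lemma 5.1, this has expected absolute value at most $4\eta$ under $P_{ab}$. It vanishes when $\tau=\tau_1$, and $Q\le P_{ab}/\gamma$ on earlier prefixes. So its expected absolute value under $Q$ is $O(\eta)$.

Expand $V_{ab}=c_0+ac_1+bc_2+ab\,c_3$, where all $|c_i|\le1$. The last three coefficients of $I_{ab}$ are $0$, $0$ and $(1-m)D$. Therefore
$$\mathbb E_Q\big[\,|c_1(\tau)|+|c_2(\tau)|+|c_3(\tau)-(1-m_\tau)D|\,\big]=O(\eta).\tag{5}$$

Let $\tau_2$ be the first time that $|c_1|+|c_2|>C\eta$, or $\tau_1$ if there is none. For a large constant $C$, (4) and (5) give $Q(\tau_2=r)\ge\beta/4$. Since $m_r=1$, we get $|\mathbb E_Qc_3(\tau_2)|\le(1-\beta/4)|D|+O(\eta)$. On the other hand, $|G_0|\le\eta$ gives $c_3(0)=D+O(\eta)$. Hence
$$\frac\beta4|D|\le\Big|\mathbb E_Q\sum_{t\le\tau_2}\Delta c_3(t)\Big|+O(\eta).\tag{6}$$

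**Bounding the drift.** Each $V_{ab}$ is a martingale under $P_{ab}$, that is,
$$\mathbb E_Q[(1+\iota_te_t)\Delta V_{ab}(t)\mid h_{t-1}]=0.\tag{7}$$
For an adapted process $X$, define
$$[X]=\mathbb E_Q\sum_{t\le\tau_2}(\Delta X_t)^2,\qquad\mathrm{dr}(X)=\mathbb E_Q\sum_{t\le\tau_2}\big|\mathbb E_Q[\Delta X_t\mid h_{t-1}]\big|.$$
If $|X_t|\le u$ for all $t<\tau_2$, then telescoping $X_t^2$ gives
$$[X]\le\mathbb E_QX_{\tau_2}^2+2u\,\mathrm{dr}(X).\tag{8}$$

By (7), (4) and Cauchy–Schwarz, $\mathrm{dr}(V_{ab})=O(\sqrt{[V_{ab}]})$. Then (8) with $u=1$ shows that $[V_{ab}]$ and $\mathrm{dr}(V_{ab})$ are $O(1)$. It follows that $\mathrm{dr}(c_1)$ and $\mathrm{dr}(c_2)$ are $O(1)$. Apply (8) again with $u=C\eta$, using (5) and $c_i^2\le|c_i|$ for the terminal term. This gives $[c_1],[c_2]=O(\eta)$.

Finally, multiply (7) by $ab/4$ and sum over $a,b$. The conditional mean of $\Delta c_3$ equals that of $-e_t\Delta c_2$ when the first group speaks, and that of $-e_t\Delta c_1$ when the second speaks. It is zero at coin steps. By (4) and Cauchy–Schwarz, the right side of (6) is $O(\sqrt{[c_1]}+\sqrt{[c_2]}+\eta)=O(\sqrt\eta)$. ∎

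**Theorem 5.4.** *For $K\ge2$, every $(\rho,\eta)$-protocol has $\mathrm{Err}=\Omega(\eta^{-1/4}\sqrt{K/\rho})$. If privacy is statistical but abort-proofness is only computational, the bound holds with $\eta\log(1/\eta)$ in place of $\eta$.*

*Proof.* Let $w_0=\lfloor1/\sqrt{8\rho}\rfloor$. By group privacy and Pinsker's inequality, changing one input by $w_0$ moves the transcript by at most $1/4+2\eta$ in total variation. Changing two inputs therefore leaves overlap at least $1/4$.

For bounded $K$, put the first two provers in different groups, give each input $0$ or $w_0$, and give the others input $0$. Lemma 5.3 applies with $w=w_0$. For large $K$, Appendix B.2 constructs input laws with $w=\Omega(w_0\sqrt K)$ and $\beta=1/128$. Lemma 5.3 uses abort-proofness only through Lemma 5.1, which gives the second claim. ∎

**Corollary 5.5.** *If oblivious transfer exists and privacy is computational, the optimal error is $\Theta(\sqrt{\log(1/\eta)/\rho})$ for every $K$.*

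*Proof.* The provers evaluate each round of $\Pi_{\rm one}$ by secure computation [GMW87], using as randomness the XOR of the public coins and fresh bits from all their tapes. The view of any $K-1$ provers can be simulated from their own inputs and the transcript of $\Pi_{\rm one}$. All $K$ together learn a round's messages only as its public coins are tossed, so the bound on the bias is unchanged. Theorem 5.2 gives the lower bound. ∎

**Connection with earlier separations.** If aborts are ignored, two provers can count with error $O(1/\sqrt\rho)$ under either notion of privacy. Abort-proofness opens a gap of $\eta^{-1/4}$, up to logarithms, for the same query. This is a multi-prover separation, in the spirit of [MMP+10]. For a single curator the two notions have the same rate, by Theorems 4.1 and 5.2.

## 6 Performance

Before compilation, $\Pi_{\rm one}$ uses $O(\eta^{-2})$ rounds, each carrying $O(\log(1/\eta))$ bits from the curator. Protocol $\Pi_{\rm many}$ makes $O(\eta^{-2}\log(1/\eta))$ sequential calls to a verifiable noisy count, and the rest is public post-processing. Both run in polynomial time for inverse-polynomial $\eta$. We have not implemented them or optimised their constants. At moderate values of $\eta$, the simple protocol of Section 4.1 is likely to be preferable.

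## 7 Related Work

| Approach | Public verifier | Bias from aborts | Error |
|---|---|---|---|
| One certified release, as in [BC22] | yes | about $1/2$ | that of the mechanism |
| Result hidden from the prover [AJL04, BGL+25] | no | negligible | that of the mechanism |
| Hidden decisive round (Section 4.1) | yes | $\eta$ | $O(\eta^{-1/2}\sqrt{K/\rho})$ |
| This paper, $K=1$ | yes | $\eta$ | $\Theta(\sqrt{\log(1/\eta)/\rho})$ |
| This paper, $K\ge2$, statistical privacy | yes | $\eta$ | $\tilde\Theta(\eta^{-1/4}\sqrt{K/\rho})$ |

Narayan *et al.* [NFPH15] attached proofs of correct execution to DP queries. Our model and the mixing of private and public coins come from Biswas and Cormode [BC22]. Later work certifies more general mechanisms and lowers the cost of certified sampling [BGKW24, SH25, PGL+26].

Selective halting has been studied in the local model. Ambainis, Jakobsson and Lipmaa [AJL04] identified it as a source of bias in randomised response, and prevented it by hiding the outcome from the respondent. Vεrity [BGL+25] does so with homomorphic encryption. Both rely on a secret held by the recipient. Sun, Imola and He [SIH26] allow clients to drop out after seeing their reports, and prove tight error bounds for several histogram mechanisms. These works are the closest to ours. We know of no earlier bounds on the accuracy needed to protect the whole output distribution from aborts before a public verifier.

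Bias caused by aborts is classical in coin flipping [Cle86]. Comparing the value of stopping with the value of continuing, as in Lemma 5.1, goes back to Cleve and Impagliazzo [CI93]. Releasing an answer through many slightly biased coins is also an old idea [LMR83, BG89]. In that literature, and in partial fairness [MNS09, GK10], bias is traded against the number of rounds. Here it is traded against accuracy, and additional rounds cannot remove the cost.

The rectangle property underlies the two-party DP lower bounds of McGregor *et al.* [MMP+10]. The factor $\sqrt K$ by itself is known for distributed summation [BNO08, CSS12]. Theorem 5.4 shows that it multiplies the cost of abort-proofness.

## 8 Concluding Remarks

A public verifier can prevent provers from selecting their noise by aborting. The error grows by a factor of $\sqrt{\log(1/\eta)}$ for one curator, and by about $\eta^{-1/4}$ once the data is split and privacy is statistical. Three questions remain. Our multi-prover bounds differ by a factor of $\log(1/\eta)$. Theorem 5.4 assumes that the intended noise is independent of the data, and we suspect that two provers can do better without this requirement. Finally, correlated randomness supplied by the clients lies outside our model and may change the rates.

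## A The Logistic Mechanism

*Proof of Lemma 2.1.* The logistic density is $p(t)=1/(4\cosh^2(t/2))$. We have $M_{z+R\xi}(y)=\int_{I_y}p(t-\xi)\,dt$, where $I_y$ has endpoints $(y-z\pm\frac12)/R$. This expression is analytic for complex $|\xi|<\pi$.

For real $u,v$ we have $|\cosh(u+iv)|\ge\cosh u\cos v$ and $\cosh(u-v)\ge e^{-|v|}\cosh u$. Hence, for complex $|\xi|\le1$,
$$|p(t-\xi)|\le\frac{e}{\cos^2(1/2)}\,p(t)\le4p(t).$$
Let $H_j(y)$ be the $j$-th Taylor coefficient of $M_{z+R\xi}(y)$ at $\xi=0$. Cauchy's estimate gives $|H_j(y)|\le4M_z(y)$. The sum $\sum_yM_{z+R\xi}(y)$ converges uniformly on the unit disc and equals 1 for real $\xi$. So $H_j(\mathbb Z)=0$ for $j\ge1$.

For $|\xi|\le1/2$, the remainder is at most $4\sum_{j>J}|\xi|^j\le8|\xi|^{J+1}$. For real $|\xi|>1/2$, we have $\mathrm{Rem}_3(\xi)\le2+4(|\xi|+\xi^2+|\xi|^3)=O(\xi^4)$. ∎

## B Deferred Lower Bound Proofs

### B.1 Efficient Attacks in Lemma 5.1

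Stopping at once is efficient, so $|G_0|\le\eta$. The provers can estimate $G_t$ by running the verifier, and $U_t$ by simulating the rest of the protocol with fresh public coins. The number $M_x(\psi)$ is supplied as advice, to sufficient precision.

Fix $s\in[\eta,4]$. With polynomially many samples, all estimates of $W_t$ are accurate to within $s/3$, except with probability $\eta$. Let $\tau$ be the first time an estimate exceeds $2s/3$, or $r$ if there is none. This attack is efficient, so $\mathbb EW_\tau=\mathbb EG_r-\mathbb EG_\tau\le2\eta$.

When the estimates are accurate, $W_\tau\ge0$, because $W_r=0$. If in addition $\max_tW_t>s$, then $W_\tau\ge s/3$. In all cases $|W_t|\le4$. Thus
$$\tfrac s3\big(\Pr[\max_tW_t>s]-\eta\big)-4\eta\le2\eta.$$
The same argument applies to $-W$, so $\Pr[\max_t|W_t|>s]=O(\eta/s)$. Integrating over $s$ gives $\mathbb E\max_t|W_t|=O(\eta\log(1/\eta))$. This bounds $\mathbb E|W_\tau|$ for every stopping time, efficient or not. ∎

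### B.2 Input Laws for Theorem 5.4

Split the provers into groups of sizes $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Let $x_k=w_0y_k$ for independent uniform bits $y_k$. By the rectangle property, the bits remain independent given the transcript $h$. Let $v_k$ be the conditional variance of $y_k$.

Changing two inputs leaves overlap at least $1/4$, and averaging over the other inputs preserves this. So for $k\ne l$,
$$\mathbb E\sqrt{v_kv_l}=\sum_h\sqrt{\Pr[h,\,y_k=y_l=0]\,\Pr[h,\,y_k=y_l=1]}\ge\frac1{16}.$$
Let $\bar v_g\in[0,1]$ be the average of $4v_k$ over group $g$. Then $\mathbb E[\bar v_1\bar v_2]\ge1/16$. With probability at least $1/32$, both $\bar v_1$ and $\bar v_2$ are therefore at least $1/32$.

Let $s=(s_1,s_2)$ record the sum of the bits in each group. For such a transcript, $s_1$ and $s_2$ are conditionally independent with variances $\Omega(K)$. A sum of independent bits with variance $V$ is unimodal and has largest atom $O(V^{-1/2})$. Shifting it by 1 therefore moves it by $O(V^{-1/2})$ in total variation.

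Take $u=\lfloor c\sqrt K\rfloor$ for a small constant $c$, with $K$ large enough that $u\ge1$. For such a transcript, the conditional law of $s$ has overlap at least $1/2$ with its shift by $(u,u)$. Writing $s'=s+(u,u)$, we get
$$\frac1{64}\le\sum_{s,h}\min(\Pr[s,h],\Pr[s',h])\le\sum_s(\Pr[s]+\Pr[s'])\,\mathrm{ov}\big(\Pr[\,\cdot\mid s],\Pr[\,\cdot\mid s']\big),$$
where the last sum runs over those $s$ for which both probabilities are positive. Hence some $s$ has overlap at least $1/128$.

Let $\mathcal X_-$ and $\mathcal X_+$ be the laws of the first group's inputs conditioned on bit sums $s_1$ and $s_1+u$. Define $\mathcal Y_\pm$ likewise from $s_2$. These laws satisfy Lemma 5.3 with $\beta=1/128$, $x=w_0(s_1+s_2+u)$ and $w=uw_0=\Omega(\sqrt{K/\rho})$. ∎
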